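# A Note on the Approximability of $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well $L_p$ minimization subject to $m$ linear equations can be approximated. For fixed rational $0<p<1$, the $L_1$ relaxation achieves the ratio $m^{1-p}$. Assuming that Clique has no randomized fixed-parameter algorithm, we prove that no randomized polynomial time algorithm achieves a ratio $o((m/\log m)^{1-p})$. We also give a randomized polynomial time algorithm with ratio $O((m/(\log m)^{p/27})^{1-p})$ for arbitrary matrices. Under that assumption, the best possible gain over the $L_1$ relaxation therefore lies between two powers of $\log m$. For $p=0$ the same assumption excludes every ratio $o(m)$.

**Keywords** nonconvex programming · hardness of approximation · approximation algorithm · sparse solution reconstruction

**MSC Classification Code:** 90C26, 90C60, 68Q17, 68W25

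## 1 Introduction

The subject of this note is the pair of problems

$$\begin{array}{ll}\text{Minimize} & \|x\|_p^p=\sum_{j=1}^n |x_j|^p\\ \text{Subject to} & x\in\mathcal F:=\{x: Ax=b,\ x\ge 0\},\end{array}\tag{1}$$

and

$$\begin{array}{ll}\text{Minimize} & \|x\|_p^p\\ \text{Subject to} & Ax=b.\end{array}\tag{2}$$

Here $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, and $p\in(0,1)$ is a fixed rational number. Both are used in compressed sensing as substitutes for the case $p=0$, where the objective is the number $\|x\|_0$ of nonzero entries.

Ge, Jiang and Ye [10] proved that (1), (2) and their smoothed versions are strongly NP-hard. Strong NP-hardness was later shown for $L_2$-$L_p$ minimization [6], and for concave penalized regression with a polynomial additive error [7]. These results do not determine the best approximation ratio for (1) or (2).

More is known for neighboring problems. Amaldi and Kann [1] excluded the ratio $2^{\log^{1-\epsilon}n}$ for $p=0$, unless NP has quasi-polynomial time algorithms. Bhattiprolu [4] obtained the same factor for maximizing $\|x\|_2/\|x\|_1$ over a subspace, under the randomized form of that assumption. Hair and Sahai [11] recently showed that approximating the sparsest nonzero vector of a kernel within $n^{1-\epsilon}$ is NP-hard over every field. A bound on the support does not by itself bound $\|x\|_p$, since most entries may be tiny.

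We determine the approximability of (1) and (2) up to a power of $\log m$. The lower bounds use the following hypothesis, which is FPT $\neq$ W[1] for randomized algorithms that may depend on the parameter.

**(H)** *There is no constant $a$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(\nu^a)$ whether a graph on $\nu$ vertices has a $k$-clique.*

Under (H), no randomized polynomial time algorithm has ratio $o((m/\log m)^{1-p})$, even when $n\le m^{1+\gamma}$ for an arbitrarily small fixed $\gamma>0$ (Theorem 1). Some logarithmic loss in this bound is necessary, because we attain the ratio $O((m/(\log m)^{p/27})^{1-p})$ unconditionally (Theorem 3). For $p=0$ there is no such loss: a basic solution has ratio $m$, and (H) excludes $o(m)$ (Theorem 2).

Hypothesis (H) is stronger than P $\neq$ NP. We explain in Section 3 why Theorem 1 cannot be an NP-hardness result unless NP has quasi-polynomial time algorithms. The exact power of the logarithm remains open.

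### 1.1 Notation and Preliminaries

An algorithm has *ratio* $\alpha$ if, on each feasible instance, it returns with probability at least $2/3$ a number between the optimal value and $\alpha$ times that value. Our algorithm also returns a feasible point. We assume $b\ne0$, and write $\mathbf 1$ for the all-ones vector and $[q]$ for $\{1,\dots,q\}$.

For real $K>0$, let $\sigma_K(x)$ be the $L_1$ norm of $x$ after deleting its $\lfloor K\rfloor$ entries of largest absolute value. We use the standard inequalities (see [9, Chapter 2])

$$\|x\|_1\le\|x\|_p,\qquad \|x\|_p^p\le\|x\|_0^{1-p}\|x\|_1^p,\qquad \sigma_K(x)\le K^{1-1/p}\|x\|_p.\tag{3}$$

The first two show that a basic optimal solution of the $L_1$ problem has ratio $m^{1-p}$.

Suppose that $x$ is split into blocks $x^i$, and that $C$ is an integer matrix whose columns have $L_1$ norm at most the integer $\Delta$. Deleting the largest entries of $x$ shows that

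$$\sum_i\sigma_K(x^i)\le\sigma_K(x),\qquad \sigma_{\Delta K}(Cx)\le\Delta\,\sigma_K(x).\tag{4}$$

Consider a bipartite graph in which every $u\in U$ is *linked* to a set $N(u)\subseteq\Lambda$ of $D$ elements. It is a *$(K,\eta)$-expander* if $|N(F)|\ge(1-\eta)D|F|$ whenever $F\subseteq U$ and $|F|\le K$. Maps $h_1,\dots,h_D:U\to[q]$ define a bipartite graph with $\Lambda=[D]\times[q]$, in which $u$ is linked to the pairs $(d,h_d(u))$. The next two lemmas are known, and the second is the key estimate of Berinde et al. [2].

**Lemma 1** *Let $|U|\ge2$, $q\ge4^{1/\eta}K$ and $D\ge 6\log|U|/(\eta\log(q/K))$. Then $D$ independent uniformly random maps define a $(K,\eta)$-expander with probability at least $1-1/|U|$.*

*Proof* Fix a set of $f\le K$ elements and expose its $Df$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $K/q$. The set therefore fails with probability at most
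$$2^{Df}(K/q)^{\eta Df}\le(K/q)^{\eta Df/2}\le|U|^{-3f}.$$
Sum over $f\ge1$ and over the at most $|U|^f$ sets of size $f$. ∎

**Lemma 2** *In a $(K,\eta)$-expander, let $x[\omega]$ be the restriction of $x\in\mathbb R^U$ to the elements linked to $\omega$. Then*
$$\sum_{\omega\in\Lambda}\sigma_1(x[\omega])\le D\big(\eta\|x\|_1+\sigma_K(x)\big).$$

*Proof* List $U$ as $u_1,u_2,\dots$ by decreasing $|x_u|$. Let $c_i\le D$ count the elements of $N(u_i)$ that are linked to an earlier element. The left side equals $\sum_i c_i|x_{u_i}|$.

Expansion gives $c_1+\dots+c_i\le\eta Di$ for $i\le K$. By summation by parts, the terms with $i\le K$ contribute at most $\eta D\|x\|_1$. The others contribute at most $D\sigma_K(x)$. ∎

The *square* of a $(K,\eta)$-expander links $(u,v)$ to $N(u)\times N(v)$. It is a $(K,2\eta)$-expander of degree $D^2$. To see this, expand a set of at most $K$ pairs in the first coordinate for each fixed second coordinate, and then vice versa. Every fiber that is expanded has at most $K$ elements, so the set grows by a factor of at least $(1-\eta)^2D^2$.

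Section 2 proves the lower bounds. Section 3 identifies a condition under which a linear programming solution can be rounded well. Section 4 gives an algorithm that reaches this condition by discarding columns.

## 2 Hardness

Fix $k\ge3$ and $\gamma>0$, and consider a graph whose vertex set $U$ has a large size $\nu$. In this section, implied constants may depend on $k$, $\gamma$ and $p$, but not on the graph.

We begin with the basic reduction. Consistency tests on tables of signed weights go back to Dinur et al. [8]. The closest construction is that of [11], which places tables on points, axis-parallel lines and planes, and follows labels through restrictions with few collisions. Ours has the same three layers. What we need from it is a solution of constant size in one case and an $L_1$ inequality in the other.

**Lemma 3** *In randomized time $O(\nu^{a_0})$, with $a_0$ an absolute constant, one can construct a positive integer $s=O(1)$ and an integer matrix $C$ with at most $\nu^3$ columns, each of $L_1$ norm $O(1)$. With probability $1-o(1)$ the following hold.*

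*(a) If the graph has a $k$-clique, then $C\bar x=0$ for a binary vector $\bar x$ with $s$ ones.*

*(b) Otherwise, with $K_0=\nu^{1/(2k)}$, every real vector $x$ satisfies*
$$\|x\|_1\le4k^2\big(\sigma_{K_0}(x)+\|Cx\|_1\big).\tag{5}$$

*Proof* Put $\kappa=\binom k2$, $\eta=1/(16\kappa)$, $q=\lceil\nu^{1/k}\rceil$ and $D=12k/\eta$. Lemma 1 provides a $(K_0,\eta)$-expander between $U$ and $\Lambda=[D]\times[q]$.

A *word* is a string of $k$ letters from the disjoint union of $U$ and $\Lambda$. The columns of $C$ are the words that contain exactly two vertices, these being adjacent in the graph. There are at most $\kappa\nu^2(Dq)^{k-2}\le\nu^3$ of them.

Let $w$ be a word containing exactly one vertex, in position $i$. For $j\ne i$, let $Y_j(w)$ be the sum of $x_{w'}$ over the columns $w'$ obtained by replacing $w_j$ with a vertex linked to it. The rows of $C$ are the forms
$$Y_j(w)-Y_{j'}(w)$$
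for all such $w$ and all $j<j'$ different from $i$. Each column has $L_1$ norm at most $2Dk$.

Suppose that $u_1,\dots,u_k$ is a clique. Let $\bar x$ indicate the columns $w$ with $w_l\in\{u_l\}\cup N(u_l)$ for every $l$. It has $s=\kappa D^{k-2}$ ones. For this vector, $Y_j(w)=1$ if $w_i=u_i$ and $w_l\in N(u_l)$ for all $l\ne i$, and $Y_j(w)=0$ otherwise. This does not depend on $j$, which proves (a).

Now suppose that there is no $k$-clique, and fix $x$ and $\omega\in\Lambda^k$. Say that a word $w$ lies *under* $\omega$ if each $w_l$ either equals $\omega_l$ or is a vertex linked to $\omega_l$. For a pair $e\subset[k]$, let $x^{e,\omega}$ be the restriction of $x$ to the columns under $\omega$ whose vertices occupy the positions $e$. Define
$$E(\omega)=\sum_e\sigma_1(x^{e,\omega})+\sum_{\text{rows whose word is under }\omega}|(Cx)_{\rm row}|.$$

Let $c_e$ be an entry of $x^{e,\omega}$ of largest absolute value. For $i\in e$, let $u_{e,i}$ be the $i$th letter of the corresponding column. If there are no such columns, take $c_e=0$ and arbitrary vertices.

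For $e=\{i,j\}$, summing $x^{e,\omega}$ over the vertex in position $j$ gives the values $Y_j(w)$ for the words $w$ under $\omega$ with their single vertex in position $i$. This vector is within $L_1$ distance $\sigma_1(x^{e,\omega})$ of $c_e\delta_{u_{e,i}}$, where $\delta_u$ denotes a unit coordinate vector. Hence, whenever $e$ and $e'$ share a position $i$,
$$\|c_e\delta_{u_{e,i}}-c_{e'}\delta_{u_{e',i}}\|_1\le E(\omega).\tag{6}$$

If $|c_e|>E(\omega)$ for every $e$, then (6) forces $u_{e,i}$ to depend only on $i$, and these vertices form a $k$-clique. So some $|c_e|$ is at most $E(\omega)$. Any two pairs meet a common pair, and (6) then gives $|c_e|\le3E(\omega)$ for all $e$. Therefore $\sum_e\|x^{e,\omega}\|_1\le4\kappa E(\omega)$.

We now sum over $\omega$. A column lies under exactly $D^2$ strings $\omega$, and a word with one vertex lies under exactly $D$. Split $x$ into blocks by fixing $e$ and the letters outside $e$, and regard each block as a vector on $U\times U$. Lemma 2 for the square of the expander, together with (4), gives
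$$D^2\|x\|_1\le4\kappa\sum_\omega E(\omega)\le4\kappa\Big(D^2\big(2\eta\|x\|_1+\sigma_{K_0}(x)\big)+D\|Cx\|_1\Big).$$
Since $8\kappa\eta=1/2$ and $8\kappa\le4k^2$, inequality (5) follows. ∎

The next step raises $K_0$ almost to the number of columns. It is needed only to make the final instances nearly square.

**Lemma 4** *In randomized time $O(\nu^a)$, with $a$ depending only on $\gamma$, one can construct an integer matrix $C'$ with $n$ columns, a binary vector $c$, and positive integers $s,\Delta,K$. Here $s,\Delta=O(1)$, the columns have $L_1$ norm at most $\Delta$, $\nu\le K\le\nu^a$, and $n\le K^{1+\gamma}$. With probability $1-o(1)$ the following hold.*

*(a) If the graph has a $k$-clique, some integer vector $X\ge0$ satisfies $C'X=0$, $c^TX=s$ and $\|X\|_1=O(1)$.*

*(b) Otherwise, $|c^TX|=O(\sigma_K(X)+\|C'X\|_1)$ for every real vector $X$.*

*Proof* Take $C$ and $s$ from Lemma 3. Fix an integer $g>4/\gamma$, and put
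$$r=12kg,\qquad \rho=\lfloor K_0^{1/g}\rfloor,\qquad \eta'=2^{-r}/(16k^2).$$
Then $\rho^g\le K_0$ and $\nu^3\le\rho^r\le\nu^6$.

Regard the columns of $C$ as elements of $[\nu^3]$. For each $i=g,\dots,r-1$, Lemma 1 provides $O(1)$ maps from the columns to $[\rho^{i+2}]$ that define a $(\rho^{i+1},\eta')$-expander. Let $\mathcal H$ be the family of all these maps, let $L=|\mathcal H|=O(1)$, and let $i(h)$ be the level $i$ of $h$. Write $hx$ for the vector of sums of $x$ over the fibers of $h$.

Form a tree whose nodes are sequences $\pi=(h_1,\dots,h_l)$ in $\mathcal H$, with weight $|\pi|=\sum_j i(h_j)$. The root is the empty sequence. A node with $|\pi|<gr$ has the children $\pi h$, $h\in\mathcal H$, and the other nodes are leaves. The depth is at most $r$, so there are $O(1)$ nodes.

A *tag* of $\pi$ is an element $t\in\prod_j[\rho^{i(h_j)+2}]$, and the root has a single tag. The vector $X$ consists of one copy $x^{\pi,t}$ of the variables of $C$ for each node and tag. The rows of $C'$ are all the forms
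$$Cx^{\pi,t}\qquad\text{and}\qquad \mathbf 1^Tx^{\pi h,(t,t')}-s\,(hx^{\pi,t})_{t'}.$$
Let $c^TX$ be the sum of the variables at the root, and put $K=\lfloor\rho^{gr}/(2L^r)\rfloor$.

Each node has at most $\rho^{(g+3)r}$ tags, so $n=O(\rho^{(g+4)r})$. This is both $O(K^{1+4/g})$ and $O(\nu^{6(g+4)})$. The column norms are $O(1)$, and the size claims follow.

For (a), place $\bar x$ at the root and set $x^{\pi h,(t,t')}=(hx^{\pi,t})_{t'}\,\bar x$. The variables at a node of depth $l$ then sum to $s^{l+1}$.

For (b), we first derive an inequality for a single copy $x$. Every vector $y$ satisfies $\|y\|_1\le|\mathbf 1^Ty|+2\sigma_1(y)$. For $h$ of level $i$, consider the $\rho^i$ fibers on which $|hx|$ is largest, and delete the largest entry of $x$ in each. This shows that
$$\sigma_{\rho^i}(x)\le\sigma_{\rho^i}(hx)+2\sum_{t'}\sigma_1\big(x|_{h^{-1}(t')}\big).$$
Averaging over the maps of level $i$ and applying Lemma 2, we obtain
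$$\sigma_{\rho^i}(x)\le\sum_{h:\,i(h)=i}\sigma_{\rho^i}(hx)+2\eta'\|x\|_1+2\sigma_{\rho^{i+1}}(x).$$
Iterate from $i=g$, note that $\sigma_{\rho^r}(x)=0$, and substitute into (5). The coefficient of $\|x\|_1$ on the right is at most $4k^2\,2^{r+1}\eta'=1/2$. Thus, for some $c_1=O(1)$,
$$\|x\|_1\le c_1\Big(\sum_{h\in\mathcal H}\sigma_{\rho^{i(h)}}(hx)+\|Cx\|_1\Big).\tag{7}$$

For a node $\pi$ of depth $l$, put $K_\pi=\rho^{|\pi|}/(2L^l)$ and $z^\pi=(\mathbf 1^Tx^{\pi,t})_t$. Suppose that $\pi$ is not a leaf. For each $h$, delete the $\lfloor K_{\pi h}\rfloor$ largest entries of the concatenation of the vectors $hx^{\pi,t}$ over all tags $t$. At most $K_\pi/L$ tags lose more than $\rho^{i(h)}$ entries. Over all $h$, at most $K_\pi$ tags are exceptional in this way.

Sum (7) over the other tags. The second family of rows compares $s$ times each concatenation with $z^{\pi h}$, and $s\ge1$, so
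$$\sigma_{K_\pi}(z^\pi)\le c_1\Big(\sum_h\sigma_{K_{\pi h}}(z^{\pi h})+\|C'X\|_1\Big).$$
At the root $K_\pi=1/2$, and the left side is $|c^TX|$. At a leaf $K_\pi\ge K$, and $\sigma_{K_\pi}(z^\pi)\le\sigma_K(X)$ by (4). Iterating down the tree proves (b). ∎

It remains to reduce the number of equations to $O(K\log K)$.

**Theorem 1** *Assume (H), and fix a rational $p\in(0,1)$ and $\gamma>0$. No randomized polynomial time algorithm for (1) or for (2) has ratio*
$$o\big((m/\log m)^{1-p}\big).$$
*This holds even when $n\le m^{1+\gamma}$ and all data are integers of absolute value at most $m$.*

*Proof* Apply Lemma 4. By adding zero rows, we may assume that $C'$ has at least $\nu$ rows. Lemma 1, with $q=256\Delta K$ and degree $O(\log\nu)$, gives a $(\Delta K,1/4)$-expander from the set of rows to a set $\Lambda'$ of size $O(K\log\nu)$. Let $\Phi$ be its adjacency matrix, with rows indexed by $\Lambda'$. Our instance is
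$$\Phi C'X=0,\qquad c^TX=s.\tag{8}$$
Its entries are $O(1)$, and $\nu\le K\le m=O(K\log\nu)$. Hence $n\le m^{1+\gamma}$ and $K=\Omega(m/\log m)$.

If there is a $k$-clique, Lemma 4(a) shows that both (1) and (2) have optimal value $O(1)$.

Suppose that there is none. Let $X$ be any real solution of (8), and put $z=C'X$. The entries of each $z[\omega]$ sum to zero, so $\|z[\omega]\|_1\le2\sigma_1(z[\omega])$. Summing over $\omega\in\Lambda'$ and applying Lemma 2 gives $\|z\|_1\le\frac12\|z\|_1+2\sigma_{\Delta K}(z)$. By (4),
$$\|C'X\|_1\le4\Delta\,\sigma_K(X).$$
Lemma 4(b) now yields $\sigma_K(X)=\Omega(1)$, and (3) gives
$$\|X\|_p^p=\Omega(K^{1-p})=\Omega\big((m/\log m)^{1-p}\big).$$

Given an algorithm with the stated ratio, first test feasibility by linear programming, and reject an infeasible instance. On a feasible instance, the algorithm distinguishes the two cases for every fixed $k$ and all sufficiently large $\nu$. Its error probability is at most $1/3+o(1)$, which repetition reduces. The total time is $O(\nu^{a'})$ with $a'$ independent of $k$, contradicting (H). ∎

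### 2.1 The Hardness of $L_0$ and Smoothed $L_p$ Minimization

The smoothed problems of [10] have the objective $\sum_j(|x_j|+\epsilon)^p$ for a fixed $\epsilon>0$.

**Theorem 2** *Assume (H). With or without the constraint $x\ge0$, no randomized polynomial time algorithm has ratio $o(m)$ for $p=0$, or ratio $o((m/\log m)^{1-p})$ for the smoothed problem with fixed rational $p\in(0,1)$.*

*Proof* For $p=0$, replace $\Phi$ in (8) by the Vandermonde matrix with entries $j^{\,i-1}$, $1\le i\le\Delta K$. Its entries have polynomial bit length, and $m=\Delta K+1$. A $k$-clique again gives optimal value $O(1)$.

Suppose that there is no $k$-clique and that a solution has $\|X\|_0\le K$. Then $\|C'X\|_0\le\Delta K$. Any set of at most $\Delta K$ columns of $\Phi$ is independent, so $C'X=0$. Since also $\sigma_K(X)=0$, Lemma 4(b) gives $s=0$, a contradiction. Every solution therefore has more than $K=\Omega(m)$ nonzero entries.

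For the smoothed problem, use the instance of Theorem 1 with its right side multiplied by $\lambda=n^{\lceil1/p\rceil}$. The objective lies between $\|x\|_p^p$ and $\|x\|_p^p+n\epsilon^p$. The two cases thus have values $O(\lambda^p)$ and $\Omega(\lambda^pK^{1-p})$. Both arguments finish as before. ∎

## 3 The Easiness

We turn to improving on the $L_1$ relaxation for $0<p<1$. Replacing $A$ by $[A,-A]$ reduces (2) to (1) with the same $m$, so we treat only (1). Let $x^*$ be an optimal solution. Write $a_j$ for the columns of $A$ and $A_T$ for the submatrix with column set $T$.

If $\ell$ is the optimal value of the $L_1$ problem, then $\ell\le\|x^*\|_p\le m^{1/p-1}\ell$. By trying $O(\log m)$ scalings of $b$, we may assume that
$$1/2\le\|x^*\|_p\le1.$$

Let $\tau$ be a power of $1/2$, smaller than a suitable constant depending on $p$. From now on put
$$s=\lceil\tau^{-p}\rceil\le1/\tau,\qquad \varepsilon=s\tau\le2\tau^{1-p}\le1/6,\qquad I=\{j:x_j^*\ge\tau\}.$$
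Then $|I|\le s$ and $\sum_{j\notin I}x_j^*\le\tau^{1-p}\le\varepsilon$. Consequently, whenever $S\supseteq I$, the point $x^*$ belongs to the polytope
$$P(S)=\Big\{x\in\mathcal F:\ \mathbf 1^Tx\le1,\ \sum_{j\notin S}x_j\le\varepsilon\Big\}.$$
A vertex of this polytope has at most $m+2$ nonzero entries.

By (3), a vertex of $P(I)$ has objective value at most $s^{1-p}+(m+2)^{1-p}\varepsilon^p$. Taking $s=\Theta(\log^2m)$ and enumerating the possible sets $I$ gives the ratio $O((m/\log^2m)^{1-p})$ in quasi-polynomial time. Thus the ratios of Theorem 1 cannot all be NP-hard unless NP has quasi-polynomial time algorithms.

To obtain polynomial time we must avoid identifying $I$. By linear programming, compute
$$J=\{j:\ x_j\ge\tau\text{ for some }x\in\mathcal F\text{ with }\mathbf 1^Tx\le1\},$$
which contains $I$. On $V=\operatorname{span}\{a_j:j\in J\}$ define the norm
$$\|v\|_J=\min\{\|y\|_1:A_Jy=v\}.$$
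For $T\subseteq J$ put $w(T)=\mathbb E\|A_Tz\|_J$, where $z$ is a standard Gaussian vector. When $w(T)$ is small, a form of Maurey's empirical method [14] succeeds.

**Lemma 5** *Let $T\subseteq J$, $x\in P(T)$ and $w(T)\le\tau^2m$. A polynomial time rounding of $x$ returns, with probability at least $1/2$, a point of $\mathcal F$ with objective value $O((\tau^pm)^{1-p})$.*

*Proof* For each $j\in T$, independently round $x_j$ to a neighboring multiple $u_j$ of $s/m$ so that $\mathbb Eu_j=x_j$. Put $u_j=0$ elsewhere, and let $\delta=6\varepsilon$. Compute a basic optimal solution $y$ of
$$\text{Minimize }\mathbf 1^Ty\quad\text{subject to}\quad Ay=b-(1-\delta)Au,\ y\ge0.\tag{9}$$
If (9) is feasible, return $(1-\delta)u+y\in\mathcal F$.

Let $x_T$ agree with $x$ on $T$ and vanish elsewhere. The rounding errors are independent, have mean zero, and are bounded by $s/m$. They are therefore conditional expectations of independent uniform signs multiplied by $s/m$. The signs are in turn conditional expectations of standard Gaussians multiplied by $\sqrt{\pi/2}$. Jensen's inequality gives
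$$\mathbb E\|A(x_T-u)\|_J\le\sqrt{\pi/2}\,\frac sm\,w(T)\le\tfrac32\varepsilon\tau.$$
By Markov's inequality, with probability at least $1/2$ we have both $\|A(x_T-u)\|_J\le\delta\tau$ and $\mathbf 1^Tu\le4$. Assume that these hold.

For $j\in J$, each of $b\pm\tau a_j$ is the image under $A$ of a nonnegative vector with sum at most $2$, by the definition of $J$. By convexity, the same is true of $b+v$ whenever $\|v\|_J\le\tau$. Now
$$b-(1-\delta)Au=(1-\delta)A(x-x_T)+\delta\Big(b+\frac{1-\delta}{\delta}A(x_T-u)\Big).$$
Hence (9) is feasible, with value at most $\varepsilon+2\delta=13\varepsilon$.

The nonzero entries of $u$ are at least $s/m$, and $\|y\|_0\le m$. The returned point therefore has objective value at most
$$4(m/s)^{1-p}+m^{1-p}(13\varepsilon)^p=O((\tau^pm)^{1-p}).\qquad∎$$

## 4 Column Elimination Algorithm

When $w(T)$ is large, we construct a random quadratic form that is large on many columns of $T$. With a probability bounded below in terms of $\tau$ alone, it is also small on every column of $I$. We discard the columns on which it is large and try again. A determinant bounds the number of attempts.

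The tools are Gaussian smoothing, as in [13], and a log-determinant potential, as in [12]. Throughout this section assume that $m\ge\tau^{-27}$, and set
$$R=\tau^{-5},\qquad \zeta=\tau^2/20,\qquad \eta=\tau^7/60.$$
If $V=\{0\}$, Lemma 5 applies at once with $T=J$. Otherwise identify $V$ with $\mathbb R^d$, $1\le d\le m$, using a basis of columns. We first need a volumetric spanner, which a known local search provides (see [3]).

**Lemma 6** *In polynomial time one can find a matrix $B$ of rank $d$, consisting of $2d$ columns of $A_J$ with repetitions allowed, such that $a_j^T(BB^T)^{-1}a_j\le3$ for all $j\in J$.*

*Proof* Start with two copies of the basis. If some $a_j$ violates the bound, append it. This multiplies $\det BB^T$ by more than $4$. The values $a^T(BB^T)^{-1}a$ of the $2d+1$ columns now sum to $d$, so one of them is below $1/2$. Removing that column multiplies the determinant by more than $1/2$. Each exchange thus at least doubles the determinant, whose logarithm is polynomially bounded in the input length. ∎

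Given $T\subseteq J$ with $|T|\le2m$, let $G=[A_T,\ \zeta B]$. This matrix has rank $d$ and at most $4m$ columns. With $z,z'$ independent standard Gaussian vectors, define
$$f(v)=\mathbb E_z\|v+Gz\|_J,\qquad H=\nabla^2f(Gz'),\qquad W=A_T^THA_T.$$
The function $f$ is smooth, convex and $1$-Lipschitz in $\|\cdot\|_J$. In particular $H\succeq0$. By Lemma 6, for each $j\in J$ we can compute a vector $u^j$ with $Gu^j=a_j$ and $\|u^j\|_2\le2/\zeta$.

Let $y$ denote the gradient of the norm at $v+Gz$. It exists almost surely, and $|a_j^Ty|\le1$ for $j\in J$. Shifting $z$ by $\lambda u$ multiplies its density by $\exp(\lambda u^Tz-\lambda^2\|u\|_2^2/2)$. Differentiating at $\lambda=0$ gives
$$\nabla^2f(v)\,Gu=\mathbb E\big[(u^Tz)\,y\big],\tag{10}$$
$$(Gu)^T\nabla^2f(v)\,Gu=\mathbb E\Big[\big((u^Tz)^2-\|u\|_2^2\big)\big(\|v+Gz\|_J-\|v\|_J\big)\Big].\tag{11}$$

**Lemma 7** *The matrices $H$ and $W$ have the following properties.*

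*(a) Always, $a_j^THa_j\le2/\zeta$ for all $j\in J$, and the Frobenius norm satisfies $\|W\|_F^2\le2m$.*

*(b) If $w(T)>\tau^2m$, then $\operatorname{tr}W\ge\tau^2m/5$ except with probability at most $\exp(-\tau^4m/3200)$.*

*(c) With probability at least $\exp(-O(\tau^{-22}))$, we have $a_j^THa_j\le\eta$ for all $j\in I$.*

*Proof* (a) By (10), $a_j^THa_j\le\mathbb E|z^Tu^j|\le2/\zeta$. Also, $W_{ij}=\mathbb E[z_j\,a_i^Ty]$ for $i,j\in T$. The variables $z_j$ are orthonormal, so Bessel's inequality gives $\sum_jW_{ij}^2\le1$ for each $i$.

(b) Write $z=(z_T,z_B)$ and $v=Gz'$. By (10) and the convexity of the norm,
$$\operatorname{tr}W=\mathbb E[y^TA_Tz_T]\ge f(v)-\mathbb E\|v+\zeta Bz_B\|_J\ge\psi(z')-2m\zeta,$$
where $\psi(z')=f(Gz')-\|Gz'\|_J$. Since $z+z'$ is distributed as $\sqrt2z$, Jensen's inequality gives
$$\mathbb E\psi=(\sqrt2-1)\,\mathbb E\|Gz\|_J\ge(\sqrt2-1)\,w(T)>0.4\,\tau^2m.$$

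Moreover $\|Gz\|_J\le\|z\|_1\le2\sqrt m\,\|z\|_2$, so $\psi$ is $4\sqrt m$-Lipschitz. An $L$-Lipschitz function of a standard Gaussian vector falls $\lambda$ below its mean with probability at most $\exp(-\lambda^2/(2L^2))$ [5, Theorem 5.6]. Take $\lambda=\tau^2m/10$, and note that $2m\zeta=\tau^2m/10$.

(c) Let $\theta$ be uniform in $[0,\Theta]^I$, where $\Theta=4/(\tau\eta)$. For $j\in I$, the derivative $a_j^T\nabla f$ takes values in $[-1,1]$. Integrating in $\theta_j$ therefore gives, for every $v$,
$$\mathbb E_\theta\big[a_j^T\nabla^2f(v+A_I\theta)\,a_j\big]\le2/\Theta.$$
These quantities are nonnegative and $|I|\le1/\tau$, so their sum is at most $\eta$ with probability at least $1/2$.

Let $Z$ be the set of $z'$ for which the conclusion of (c) holds. Averaging over $v=Gz'$, we find a fixed $\theta$ such that $u=\sum_{j\in I}\theta_ju^j$ satisfies $\Pr[z'+u\in Z]\ge1/2$. Here $\|u\|_2\le2\Theta/(\tau\zeta)=O(\tau^{-11})$. By the Cauchy–Schwarz inequality,
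$$\tfrac12\le\mathbb E\big[1_Z(z')\,e^{u^Tz'-\|u\|_2^2/2}\big]\le\Pr[z'\in Z]^{1/2}\,e^{\|u\|_2^2/2}.$$
This proves (c). ∎

A *run* of the algorithm starts with $S=J$ and performs the following round $R$ times.

1. Compute a vertex $x$ of $P(S)$, stopping if $P(S)$ is empty. Put $T=\{j\in S:x_j>0\}$.
2. Apply the rounding of Lemma 5 to $x$ and $T$, and record any feasible point it returns.
3. Draw $H$ for this $T$ and estimate $a_j^THa_j$ for every $j\in S$. Remove from $S$ each index whose estimate exceeds $2\eta$.

In Step 1 we have $x\in P(T)$ and $|T|\le m+2\le2m$.

For Step 3 we sample (11) with $u=u^j$, evaluating the norm by linear programming. The integrand is bounded in absolute value by $((u^Tz)^2+\|u\|_2^2)\|z\|_1$, so its variance is polynomial in $m$, uniformly in $v$. By Chebyshev's inequality, polynomially many samples make all estimates accurate to $\eta/2$ with probability at least $1/2$.

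The integrand is also Lipschitz in $(z,z')$, with a polynomial constant, on any polynomially bounded region. Rational approximations to the Gaussian samples, of polynomial bit length, therefore change the estimates by at most $\eta/2$, outside an event of probability at most $2^{-m}$. A run thus takes polynomial time in the bit model.

**Lemma 8** *With probability at least $\exp(-O(\tau^{-27}))$, a run records a point with objective value $O((\tau^pm)^{1-p})$.*

*Proof* Say that a round *succeeds* if $w(T)\le\tau^2m$ and the rounding attains the bound of Lemma 5. Say that it *advances* if $w(T)>\tau^2m$, the conclusions of Lemma 7(b) and (c) hold, and all estimates are accurate to $\eta$. An advancing round removes no index of $I$, and every index that it retains satisfies $a_j^THa_j\le3\eta$.

Condition on any history in which all earlier rounds advanced. Then $I\subseteq S$, so $P(S)$ is nonempty. Since $\tau^4m\ge\tau^{-23}$ and $\tau$ is small, the failure probability in Lemma 7(b) and the error $2^{-m}$ are negligible compared with the probability in Lemma 7(c). The next round therefore succeeds or advances with probability at least $\exp(-O(\tau^{-22}))$. As $R=\tau^{-5}$, it suffices to prove that the $R$ rounds cannot all advance.

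Suppose that they do, with matrices $H_1,\dots,H_R$. Put
$$Q_0=\eta(BB^T)^{-1},\qquad Q_l=Q_{l-1}+H_l.$$
Every index in the set $T$ of round $l$ has survived the earlier rounds. Together with Lemma 6, this gives
$$\operatorname{tr}(A_T^TQ_{l-1}A_T)\le2m\cdot3\eta R=\tau^2m/10.$$

Let $\mu$ be the number of eigenvalues of $Q_{l-1}^{-1/2}H_lQ_{l-1}^{-1/2}$ that exceed $1$. Splitting the spectrum at $1$ writes $H_l=H'+H''$, where $H'\succeq0$ has rank $\mu$ and $0\preceq H''\preceq Q_{l-1}$.

The matrix $A_T^TH'A_T$ has rank at most $\mu$ and lies between $0$ and $W$ in the semidefinite order. Its trace is therefore at most $\sqrt\mu\,\|W\|_F$. By Lemma 7,
$$\tau^2m/5\le\operatorname{tr}W\le\sqrt{2m\mu}+\tau^2m/10.$$
Thus $\mu\ge\tau^4m/200$. Since $\det Q_l\ge2^\mu\det Q_{l-1}$, we obtain
$$\det Q_R/\det Q_0\ge2^{m/(200\tau)}.\tag{12}$$

On the other hand, Lemma 7(a), applied to the $2d$ columns of $B$, gives
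$$\operatorname{tr}(Q_0^{-1}Q_R)=d+\frac1\eta\sum_l\operatorname{tr}(B^TH_lB)\le d\Big(1+\frac{4R}{\eta\zeta}\Big).$$
By the arithmetic–geometric mean inequality, $\det Q_R/\det Q_0\le(1+4800\tau^{-14})^m$. This contradicts (12) when $\tau$ is small. ∎

**Theorem 3** *Fix a rational $p\in(0,1)$. Given an integer $1\le t\le m$ and a feasible instance of (1) or (2), a randomized algorithm finds, with probability at least $2/3$, a feasible point whose objective value is within a factor*
$$O\big((m/t^{p/27})^{1-p}\big)$$
*of the optimum. Its running time is $2^{O(t)}$ times a polynomial in the input length.*

*Proof* For $t$ below a constant depending on $p$, the $L_1$ relaxation suffices. Otherwise choose $\tau$ with $t^{-1/27}\le\tau<2t^{-1/27}$, so that $\tau^{-27}\le t\le m$.

Perform $2^{O(t)}$ independent runs for each scaling of $b$. Undo the scalings and return the best recorded point, evaluating objective values to within a factor of $2$. At the correct scaling the optimal value is at least $2^{-p}$, and Lemma 8 gives the claim. ∎

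Taking $t=\lceil\log m\rceil$ and combining with Theorem 1 gives the final result.

**Corollary 1** *For every fixed rational $p\in(0,1)$, problems (1) and (2) can be approximated in randomized polynomial time within*
$$O\left(\frac{m^{1-p}}{(\log m)^{p(1-p)/27}}\right).$$
*Under (H), they cannot be approximated in randomized polynomial time within*
$$o\left(\frac{m^{1-p}}{(\log m)^{1-p}}\right).$$

We have not optimized the number $27$ or the implied constants, and the algorithm is not intended for practical use. It remains open whether the ratio $O((m/\log m)^{1-p})$ can be attained in polynomial time.

## References

1. E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems", *Theoretical Computer Science*, 209 (1998), 237–260.
2. R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery", *Allerton Conference*, (2008).
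3. A. Bhaskara, S. Mahabadi and A. Vakilian, "Tight bounds for volumetric spanners and applications", *NeurIPS*, (2023).
4. V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion", arXiv:2611.22531, (2026).
5. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, (2013).
6. X. Chen, D. Ge, Z. Wang and Y. Ye, "Complexity of unconstrained $L_2$-$L_p$ minimization", *Mathematical Programming*, 143 (2014), 371–383.
7. Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin, "Strong NP-hardness for sparse optimization with concave penalty functions", *ICML*, (2017).
8. I. Dinur, G. Kindler, R. Raz and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard", *Combinatorica*, 23 (2003), 205–243.
9. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, (2013).
10. D. Ge, X. Jiang and Y. Ye, "A note on the complexity of $L_p$ minimization", *Mathematical Programming*, 129 (2011), 285–299.
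11. I. M. Hair and A. Sahai, "Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more", arXiv:2612.12869, (2026).
12. E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization", *Machine Learning*, 69 (2007), 169–192.
13. Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions", *Foundations of Computational Mathematics*, 17 (2017), 527–566.
14. G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, (1980–1981).
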